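# The Price of Symmetric Quantization: Code Lengths for Trained Quantizers in Normed Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Vector search can use an *asymmetric* quantizer, which compares a code with a raw vector. Index construction from codes alone needs a *symmetric* quantizer, which compares two codes. We measure the cost of this difference in general normed spaces. Our quantizers are trained on a data distribution, with no limit on time or codebook size. They must distinguish every pair at distance at most 1 from a pair of independent samples.

Suppose that no ball of radius $c$ holds more than half of the data. For fixed non-integer $c>1$ and a small constant advantage depending on $c$, the symmetric code length in the worst $D$-dimensional norm is $\Theta(D^{1/\lfloor c\rfloor})$ bits. Sign codes of learned features attain this length. For $\ell_\infty$ and fixed integer $c\ge1$, the symmetric length is $\Theta(D^{1/c})$, while $\frac1c\log_2D+O(1)$ asymmetric bits suffice. Symmetry can therefore be exponentially expensive. We prove similar gaps for high-dimensional $\ell_p$ with large $p$, and for graph construction on a planted workload.

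## 1 Introduction

Graph-based vector indexes spend much of their construction time comparing stored vectors with one another. UBASE [1] makes these comparisons in the quantized space. Its estimator, SymRaBitQ, keeps the codes of RaBitQ [2] and applies them to both operands, so the builder needs no full-precision copy. This raises a general question: *can every quantizer be made symmetric at little cost?*

The question belongs to the distinction between symmetric and asymmetric distance computation in product quantization [3]. For a Euclidean distance threshold with a constant gap, the answer is yes, since constant-length symmetric codes already exist [4]. In general there is a crude conversion. A vector stores its own $b$-bit code and a lookup table of its answers against all $2^b$ codes. We show that this conversion is sometimes optimal up to a constant factor. We also determine how long symmetric codes must be in the worst norm.

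Our results, in the model of §2, are the following.

- **All norms.** For fixed non-integer $c>1$ and a small constant advantage, the optimal symmetric length over all norms is $\Theta(D^{1/\lfloor c\rfloor})$ (Theorem 1). Any constant error rate is attainable with a larger exponent and a constant-factor distance gap (Theorem 2).
- **An exponential separation.** For $\ell_\infty$ and fixed integer $c$, logarithmic asymmetric codes suffice, while symmetric codes need polynomial length. For $\ell_p$ with $p\ge20$, $c\ge2$ and large $D$, the symmetric length is $(c/(c-1))^p$ up to a factor $O(p\log c)$ (Theorem 3).
- **Graph construction.** On an explicit $\ell_\infty$ workload, the separation persists for a builder that examines all codes jointly (Theorem 4).

## 2 Workload Model & Challenges

### 2.1 Workload Model

Fix a norm $\|\cdot\|$ on $\mathbb R^D$ and a data distribution $\mu$. Two vectors are *neighbors* if their distance is at most 1. We call $\mu$ **$c$-spread** if every closed ball of radius $c$ has mass at most $1/2$. Thus, for any choice of centroid, at least half of the residuals are longer than $c$.

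**Quantizers.** A $b$-bit quantizer consists of an encoder $x\mapsto\bar x\in\{0,1\}^b$ and a decoder that accepts or rejects a pair. The decoder sees $(\bar x,y)$ in an *asymmetric* quantizer and $(\bar x,\bar y)$ in a *symmetric* one. Both algorithms may depend arbitrarily on the norm, on $\mu$, and on shared randomness. Only the code length is counted.

**Requirement.** A quantizer has **advantage** $\delta>0$ if, for every pair of neighbors $x,y\in\mathbb R^D$,

$$\Pr[\text{accept }(x,y)]\ \ge\ \Pr[\text{accept }(X,Y)]+\delta,$$

where $X,Y\sim\mu$ are independent. The guarantee is worst-case over neighbors and average-case over unrelated pairs.

### 2.2 Challenges

- **A general norm has little structure.** Replacing it with a Euclidean norm can distort distances by $\sqrt D$, which erases any constant gap.
- **One-way lower bounds are too weak.** A bound that remains valid when the decoder receives one raw vector cannot separate the two kinds of quantizer.

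**Limitations of existing results.** Bao et al. [5] introduced distribution-dependent sketches and gave an upper bound of $\mathrm{poly}(2^{p/c}\log(D\Delta))$ bits for $\ell_p$ on $[\Delta]^D$. Their exponential lower bound covers only sketches that produce a certificate of farness. Our model is a single-scale, bounded-error decision version of theirs, and our lower bounds cover every decoder. For arbitrary norms, the closest results give embeddings and hashing at approximation $O(\log D)$ [6, 7]. We know of no earlier tight code length for constant $c$.

## 3 Overview

**Upper bound.** Let $k<c$ be an integer. If no bounded feature map separates neighbors from unrelated pairs by a margin $\lambda$, duality produces a random walk between neighbors that mixes very quickly. Apart from small errors, each step shrinks the Euclidean spread of a function by a factor $O_c(\lambda)$. But $k$ steps cannot carry a typical point to the center of the data. Comparing the two norms gives $\lambda^k\sqrt D=\Omega_c(1)$. Sign codes detect this margin with $O_c(\lambda^{-2})=O_c(D^{1/k})$ bits.

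**Lower bound.** Each coordinate takes values on a ladder whose levels become geometrically rarer. Where one vector is at a rare level, its neighbor is one level lower. An asymmetric code can name such a coordinate. A symmetric code for the neighbor cannot anticipate which of its many lower-level coordinates will matter. We reveal the levels from the top down, charging each one to the code of the *other* vector.

## 4 Symmetric Vector Kernel

### 4.1 Quantization in General Norms

**Symmetric estimator.** Training produces two unit-vector feature maps $\phi,\psi$. With a shared $m$-row standard Gaussian matrix $\Gamma$, the code of $x$ contains $\operatorname{sign}\Gamma\phi(x)$ and $\operatorname{sign}\Gamma\psi(x)$. The decoder estimates $\langle\phi(x),\psi(y)\rangle$ by

$$\cos\Big(\frac\pi m\operatorname{Ham}\big(\operatorname{sign}\Gamma\phi(x),\operatorname{sign}\Gamma\psi(y)\big)\Big).\tag{1}$$

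**Theorem 1 (Optimal code length).** *Fix a non-integer $c>1$ and let $k=\lfloor c\rfloor$.*

*(a) There is $\delta_c>0$ such that, for every norm on $\mathbb R^D$, every $c$-spread distribution has a symmetric quantizer with advantage $\delta_c$ and $O_c(D^{1/k})$ bits.*

*(b) For every $D$, there are a norm on $\mathbb R^D$ and a $c$-spread distribution for which every symmetric quantizer with advantage $\delta$ has $\Omega_c(\delta^2D^{1/k})$ bits.*

*Proof.* See Appendices A and B. ∎

**Remark 1 (Relation to SymRaBitQ).** Equation (1) uses the same XOR and popcount as one-bit SymRaBitQ. The new ingredient is the pair of feature maps, which we obtain by duality. We do not claim that they can be trained or evaluated efficiently.

**Accuracy guarantee.** The constant $\delta_c$ is small. A larger exponent buys any constant error rate, and the spread assumption is then unnecessary.

**Theorem 2 (High accuracy).** *Fix an integer $k\ge1$ and $\delta\in(0,1)$. For every norm on $\mathbb R^D$, $D\ge2$, and every $\mu$, there is a symmetric quantizer with $O_{k,\delta}(D^{4/k}\log D)$ bits that accepts each pair of neighbors with probability at least $1-\delta$. For independent $X,Y\sim\mu$, it satisfies*

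$$\Pr[\,\|X-Y\|>4k+10\text{ and }(X,Y)\text{ is accepted}\,]\le\delta.$$

*Proof.* See Appendix C. ∎

### 4.2 Comparison with Asymmetric Codes

For a given norm and $c$, let $b_{\rm asym}$ and $b_{\rm sym}$ be the least lengths that achieve advantage $1/50$ for every $c$-spread distribution.

**Theorem 3 (Exponential separation).** *The following bounds hold with absolute constants.*

*(a) For $\ell_\infty^D$ and every integer $c\ge1$,*

$$b_{\rm asym}\le\tfrac1c\log_2D+O(1),\qquad \Omega(D^{1/c}/c)\le b_{\rm sym}\le O(D^{1/c}).$$

*(b) For $\ell_p^D$ with $20\le p<\infty$ and $c\ge2$, put $s=(c/(c-1))^p$. Then $b_{\rm asym}\le\log_2s+O(1)$ and $b_{\rm sym}=O(s)$. If $D\ge2^{Cp^2}$ for a suitable constant $C$, then $b_{\rm sym}=\Omega(s/(p\log c))$.*

*Proof.* See Appendix D. ∎

Both symmetric upper bounds come from the lookup-table conversion. For $\ell_\infty$ and fixed integer $c$, no other method improves on it by more than a constant factor.

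### 4.3 Graph-based Kernel

A builder sees every code and need not decide pairs separately. Consider merging two segments $x_1,\dots,x_n$ and $y_1,\dots,y_n$. A hidden uniform permutation $\pi$ assigns *partners*, and the pairs $(x_i,y_{\pi(i)})$ are independent samples from a joint distribution. The encoder may depend on this distribution, but not on the sample.

**Theorem 4 (Construction versus search).** *Let $k\ge1$ be an integer, $n\ge2$, and $D\ge24\cdot5^k\ln n$. There is a joint distribution on $\ell_\infty^D\times\ell_\infty^D$ with the following properties.*

*(a) Partners are neighbors. With probability $1-O(1/n)$, all other pairs are at distance at least $k+1$.*

*(b) With probability $1-O(1/n)$, an asymmetric quantizer with $O(\log n\log D)$ bits accepts $(x_i,y_j)$ exactly when $j=\pi(i)$.*

*(c) Suppose a builder sees only $b$-bit codes, gives each $x_i$ at most $L\ge1$ out-neighbors, and recovers an expected fraction $\rho$ of the partners. Then*

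$$b\ \ge\ \frac1{4k}\Big(\frac D{24\ln n}\Big)^{1/k}\Big(\rho\log_2\frac n{eL}-1\Big).$$

*Proof.* See Appendix E. ∎

**Impact.** On the event in (a), greedy search from $x_i$ can reach its partner only by a direct edge. Part (c) therefore also constrains any builder that must produce a navigable graph of bounded out-degree.

## 5 Lessons

**Lesson 1: Symmetry depends on the geometry.** Its low cost in Euclidean space does not extend to all norms, even with unlimited training.

**Lesson 2: A popcount decoder attains the worst-case optimum.** In the setting of Theorem 1, a more elaborate decoder cannot improve the exponent.

**Lesson 3: It matters when a raw vector is discarded.** On the workload of Theorem 4, streaming one raw segment past short codes for the other finds every partner with high probability. If both segments have already been quantized, the codes must be much longer when $D$ is large.

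## 6 Related Work

**Quantization and sketching.** Graph construction and graph decisions from low-bit codes are studied in [1, 8, 9]. Optimal Euclidean compression bounds appear in [10, 11]. Without training, worst-case $\ell_\infty$ sketches need $\Omega(D/c^2)$ bits [12], and norms with constant-size sketches are characterized in [13]. One-way and simultaneous communication were separated for addressing problems in [14]. Mutual information between two compressed sources is studied in [15, 16].

**Techniques.** Using random walks and duality to study arbitrary norms follows [6, 7]. Random sign codes [17] and factorization-norm duality [18] are standard. Our $\ell_\infty$ upper bound adapts the level-set ideas of Indyk [19] and Bao et al. [5], who also consider asymmetric sketches. The $\ell_p$ version uses exponential scaling [20]. Product distributions with rapidly decaying levels appear in earlier nearest-neighbor lower bounds [21, 22]. Our main new steps are the feature-map constructions in Appendices A and C and the two-sided information bound in Appendix B.

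## 7 Conclusion

For trained quantizers with constant advantage, comparing two codes can require exponentially more bits than comparing a code with a raw vector. For non-integer $c>1$ and small constant advantage, the worst symmetric exponent over all norms is $1/\lfloor c\rfloor$. Three questions remain open: the exponent over all norms at integer $c$, the exact exponent at advantage near 1, and efficient training.

# Appendix

## A Proof of Theorem 1(a)

John's theorem provides a Euclidean norm with $|v|\le\|v\|\le\sqrt D\,|v|$ for all $v\in\mathbb R^D$.

For a finite set $\Omega$, let $\mathcal K$ be the set of matrices $\kappa(x,y)=\langle\phi(x),\psi(y)\rangle$, where $\phi,\psi$ map $\Omega$ into a Euclidean unit ball of any dimension. This set is compact, and direct sums show that it is convex. Write $\kappa\bullet E=\sum_{x,y}\kappa(x,y)E(x,y)$. We use two facts.

**Duality.** If $\kappa\bullet E\le\lambda$ for every $\kappa\in\mathcal K$, then every vector-valued $u$ satisfies

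$$\sum_x\Big|\sum_yE(x,y)u(y)\Big|\le\lambda\max_y|u(y)|.\tag{2}$$

Indeed, take $\psi$ proportional to $u$ and $\phi(x)$ along the inner sum. The same holds for $E^{\mathsf T}$.

**Sign codes.** Two extra coordinates make $\phi,\psi$ unit-valued without changing $\kappa$. Each pair of signs in (1) then differs with probability $\arccos\kappa(x,y)/\pi$. By Hoeffding's inequality, $O(\eta^{-2}\log(2/\beta))$ bits estimate $\kappa(x,y)$ within $\eta$, except with probability $\beta$.

**Lemma 1.** *Let $1\le k<c$ with $k$ an integer. Let $\mu$ be a distribution on a finite set $\Omega\subset\mathbb R^D$ that gives mass at most $2/3$ to every closed ball of radius $c$. Put*

$$\tau=\frac{c-k}{3(c+k)},\qquad\gamma=\frac\tau{54k},\qquad\lambda_0=\frac{\gamma\tau}4D^{-1/(2k)}.$$

*There are $\kappa\in\mathcal K$ and $\theta\in\mathbb R$ such that $\kappa\ge\theta$ on all neighbors in $\Omega$, and $\kappa\le\theta-\lambda_0$ on a set of $(\mu\times\mu)$-mass at least $\gamma$.*

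*Proof.* We first pass to a dual problem. Let $T$ range over distributions on neighbor pairs, and let $\nu$ range over distributions with $\nu\le(\mu\times\mu)/(1-\gamma)$. By the minimax theorem,

$$\lambda:=\max_{\kappa\in\mathcal K}\min_{T,\nu}\kappa\bullet(T-\nu)=\min_{T,\nu}\max_{\kappa\in\mathcal K}\kappa\bullet(T-\nu).$$

Take an optimal $\kappa$, and let $\theta$ be its minimum over neighbors. The set $\{\kappa>\theta-\lambda\}$ has mass less than $1-\gamma$. Otherwise, conditioning on it would give a feasible $\nu$ with $\kappa\bullet\nu>\theta-\lambda$. It therefore suffices to prove $\lambda\ge\lambda_0$, and we may assume $\lambda\le\gamma$.

Fix optimal $T,\nu$, and put $E=T-\nu$ and $t(x)=\sum_yT(x,y)$. The total variation distance between $\nu$ and $\mu\times\mu$ is at most $\gamma$. By (2) with $u\equiv1$, each marginal of $T$ is within total variation distance $2\gamma$ of $\mu$.

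Next we show that short walks cannot reach the center. Translate so that $0$ minimizes the convex function $z\mapsto\mathbb E_\mu(\|x-z\|-c)_+$. The optimality condition gives subgradients $F(x)$ of $(\|\cdot\|-c)_+$ at $x$ with $\mathbb E_\mu F=0$. Each has the form $F(x)=\alpha(x)x^*$, where $x^*$ has dual norm 1 and $\langle x^*,x\rangle=\|x\|$. Here $\alpha(x)\in[0,1]$ equals 0 for $\|x\|<c$ and 1 for $\|x\|>c$. Define

$$g_0(x)=\frac x{\max(\|x\|,c)},\qquad g_{j+1}(x)=\frac1{t(x)}\sum_yT(x,y)g_j(y),$$

with $g_{j+1}(x)=g_j(x)$ when $t(x)=0$. Then $\|g_j\|\le1$, and $g_k(x)$ is a convex combination of vectors $g_0(y)$ with $\|x-y\|\le k$. For such $y$ and $\|x\|\ge c$,

$$\langle x^*,g_0(y)\rangle\ge\frac{\|x\|-k}{\|x\|+k}\ge3\tau.$$

At least a third of the mass has $\|x\|>c$, so

$$\mathbb E_\mu\langle F,g_k\rangle\ge\tau.\tag{3}$$

We now show that $g_j$ concentrates. Put $r_j=(2\lambda/\gamma)^j$, with $r_0=1$. We claim that for each $j\le k$ there is a Euclidean ball $B_j$ of radius $r_j$, centered at some $z_j$ with $\|z_j\|\le2$, such that

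$$\mathbb E_\mu\operatorname{dist}_{\|\cdot\|}(g_j,B_j)\le27j\gamma.\tag{4}$$

For $j=0$, take $z_0=0$. Given $B_j$, let $u_j(x)$ be a $\|\cdot\|$-nearest point of $B_j$ to $g_j(x)$, and put $e_j=g_j-u_j$. Then $\|e_j\|\le3$ and $\|u_j\|\le4$. Set $z_{j+1}=\mathbb E_\mu u_j$. This point lies in $B_j$ and has norm at most $1+27j\gamma\le2$. The function $w=u_j-z_{j+1}$ has mean zero under $\mu$, with $\|w\|\le6$ and $|w|\le2r_j$. Hence

$$t(x)\big(g_{j+1}(x)-z_{j+1}\big)=\sum_yT(x,y)e_j(y)+\sum_y(\nu-\mu\times\mu)(x,y)w(y)+\sum_yE(x,y)w(y).$$

Summed over $x$, the three terms have the following sizes.

- The first has total $\|\cdot\|$-norm at most $27j\gamma+6\gamma$.
- The second has total $\|\cdot\|$-norm at most $12\gamma$.
- The third has total Euclidean norm at most $2\lambda r_j=\gamma r_{j+1}$, by (2).

By Markov's inequality, the third term has Euclidean norm at most $t(x)r_{j+1}$ outside a set of $t$-mass at most $\gamma$. The distance from $g_{j+1}(x)$ to $B_{j+1}$ never exceeds 3, so its mean under $t$ is at most $27j\gamma+21\gamma$. Passing from $t$ to $\mu$ adds at most $6\gamma$. This proves (4).

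Finally, (3), (4) and $\mathbb E_\mu F=0$ give

$$\tau\le\mathbb E_\mu\langle F,e_k\rangle+\mathbb E_\mu\langle F,u_k-z_k\rangle\le\frac\tau2+\sqrt D\Big(\frac{2\lambda}\gamma\Big)^k.$$

Thus $\lambda\ge\frac\gamma2(\tau/2)^{1/k}D^{-1/(2k)}\ge\lambda_0$. ∎

To prove the theorem, choose a bounded set of $\mu$-mass at least $3/4$. A vector outside it sets a flag that forces acceptance. Round every other vector to a finite set $\Omega$, moving it by at most $\xi$. Choose $\xi=\xi(c)>0$ so that $c'=(c-\xi)/(1+2\xi)>k$.

After dividing the norm by $1+2\xi$, rounded neighbors remain neighbors. The rounded conditional distribution satisfies the hypothesis of Lemma 1 with radius $c'$. Use sign codes with $\eta=\lambda_0/3$ and $\beta=\gamma/8$, and accept when the estimate is at least $\theta-\lambda_0/2$.

Neighbors are rejected with probability at most $\gamma/8$. Independent samples are rejected with probability at least $\frac9{16}\cdot\frac78\gamma$. The advantage is at least $\gamma/3$, and the length is $O_c(D^{1/k})$. ∎

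## B Proof of Theorem 1(b)

Fix integers $k\ge1$ and $M\ge2$, and let $0<\varepsilon\le1/5$. A *letter* is a pair $(a,j)$ with branch $a\in[M]$ and level $j\in\{0,\dots,k\}$. The **ladder distribution** on pairs of letters is defined as follows.

- For each $a$ and $1\le j\le k$, the pair $((a,j),(a,j-1))$ and its reverse each have mass $\varepsilon^j/M$.
- The remaining mass, which is at least $1/2$, is uniform on the $M^2$ pairs of level-0 letters.

The two marginals are equal, and each level-$k$ letter has marginal mass $\varepsilon^k/M$. Information is measured in bits.

**Lemma 2.** *Let $(X_i,Y_i)$, $i\le N$, be independent ladder pairs. If $U$ and $V$ are $b$-bit functions of $X$ and $Y$ respectively, then $I(U;V)\le4k\varepsilon b$.*

*Proof.* We reveal coordinates in $2k$ stages. For $j=k,\dots,1$, first reveal the positions and values of all pairs of the form $((a,j),(a,j-1))$. Then do the same for their reverses.

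Consider a stage of the first kind. Let $\mathcal F$ be the information revealed earlier and $Z$ the new information. The chain rule gives

$$I(U;V\mid\mathcal F)\le I(Z;V\mid\mathcal F)+I(U;V\mid\mathcal F,Z).\tag{5}$$

Fix a value of $\mathcal F$. The unrevealed pairs are independent, each with the ladder law conditioned on the remaining possibilities. Given also $Y$, they are revealed independently at this stage, and only if $Y_i$ has level $j-1$.

If $j\ge2$, the letter $Y_i=(a,j-1)$ also occurs in the unrevealed pair $((a,j-2),(a,j-1))$, of mass $\varepsilon^{j-1}/M$. If $j=1$, it occurs in level-0 pairs of total mass at least $1/(2M)$. In both cases, the conditional probability of revealing coordinate $i$ is at most $2\varepsilon$.

Consequently, $Z$ can be simulated from $(S,Y_S)$ and fresh randomness, where $S$ is an independent random set containing each index independently with probability $2\varepsilon$. For a fixed $S$, independence of the $Y_i$ gives

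$$I(Y_S;V\mid\mathcal F)\le\sum_{i\in S}I(Y_i;V\mid Y_{<i},\mathcal F).$$

Averaging over $S$ yields $I(Z;V\mid\mathcal F)\le2\varepsilon I(Y;V\mid\mathcal F)\le2\varepsilon b$. A reversed stage obeys the same bound with $(X,U)$ in place of $(Y,V)$.

After the last stage, every unrevealed pair consists of two independent level-0 letters. Thus $X$ and $Y$ are conditionally independent, and so are $U$ and $V$. Summing (5) over the stages proves the lemma. ∎

By Pinsker's inequality, if the law of $(U,V)$ is at total variation distance at least $\delta$ from the product of its marginals, then

$$b\ge\frac{\delta^2}{2k\varepsilon}.\tag{6}$$

To prove the theorem, choose $M\ge2$ with $k+1-1/M>c$. Let $H$ be the sum-zero subspace of $\ell_\infty^M$. Put $f_a=\mathbf e_a-\mathbf1/M$, so that $\|f_a\|=1-1/M$ and $\|f_a-f_{a'}\|\le1$. Represent the letter $(a,j)$ by $f_a+jf_a/\|f_a\|$. Every ladder pair is then at distance at most 1.

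Every $z\in H$ has a coordinate $z_a\le0$. Its distance from the letter $(a,k)$ is at least $k+1-1/M>c$. So every ball of radius $c$ in $H$ misses a level-$k$ letter.

Take the $\ell_\infty$-sum of $N=\lfloor D/(M-1)\rfloor$ copies of $H$, padded to dimension $D$. If $N<5^kM$, the trivial bound $b\ge1$ suffices. Otherwise set $\varepsilon=(M/N)^{1/k}$ and let $\mu$ be the law of $X$. Every ball of radius $c$ has mass at most $(1-1/N)^N<1/2$.

The correlated pair $(X,Y)$ always consists of neighbors. A quantizer with advantage $\delta$ therefore separates it from an independent pair by at least $\delta$, for some fixing of the shared randomness. By (6),

$$b\ge\frac{\delta^2}{2k}(N/M)^{1/k}.\qquad∎\tag{7}$$

## C Proof of Theorem 2

It suffices to obtain errors $O(\delta)$. We first reduce to a bounded finite set. Use orthonormal coordinates for $|\cdot|$, and partition space into half-open cubes of side $\Delta=\lceil D/\delta\rceil$. Shift the grid by $j\mathbf1$, with $j$ uniform in $[\Delta]$. Neighbors are separated with probability at most $D/\Delta\le\delta$.

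Each code includes a $\lceil\log_2(1/\delta)\rceil$-bit random hash of its cube, and unequal hashes cause rejection. We may now treat one cube, with $\mu$ conditioned on it; a cube of mass zero accepts all pairs. Round to a sufficiently fine finite set $\Omega$, translate it to contain 0, and shrink it by a factor close to 1 so that neighbors remain neighbors. It then suffices to reject *far* pairs, meaning those at distance greater than $4k+9$. If these have mass less than $\delta$, accept everything. Otherwise put

$$\gamma=2^{-k-2},\qquad\lambda=\frac\gamma4(\Delta D)^{-1/k},\qquad R=\Big\lceil\frac1{\delta\lambda^2}\Big\rceil.$$

**Claim.** *Let $T$ be a symmetric distribution on neighbor pairs, and let $\nu\le(\mu\times\mu)/\delta$ be a symmetric distribution on far pairs. Suppose that $\kappa\bullet(T-\nu)\le\lambda$ for all $\kappa\in\mathcal K$. Then a deterministic symmetric quantizer with $b_0=O_{k,\delta}(R\log D)$ bits rejects every far pair and accepts at least half of the mass of $T$.*

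*Proof.* Let $t$ be the marginal of $T$, and put $r_j=\Delta\sqrt D\,(4\lambda/\gamma)^j$. We construct sets $\Omega_j$, maps $g_j$ on $\Omega_j$, and subspaces $S_j$ with

$$t(\Omega\setminus\Omega_j)\le(2^j-1)\gamma,\qquad\dim S_j\le jR,$$

such that every $x\in\Omega_j$ satisfies

$$\|g_j(x)-x\|\le j,\qquad\operatorname{dist}_{|\cdot|}(g_j(x),S_j)\le r_j.$$

Start with $\Omega_0=\Omega$, $g_0(x)=x$ and $S_0=\{0\}$.

The density of $\nu$ with respect to $\mu\times\mu$ defines an operator on $L^2(\mu)$ with squared Hilbert–Schmidt norm at most $1/\delta$. Its singular value decomposition splits it as $K_1+K_2$, where $K_1$ has rank at most $R$ and $K_2$ has operator norm at most $\lambda$.

Let $u$ be the orthogonal projection of $g_j$ onto $S_j^\perp$, extended by zero outside $\Omega_j$. The values of $K_1u$ span at most $R$ dimensions. Add them to $S_j$ to obtain $S_{j+1}$. By (2),

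$$\sum_x\operatorname{dist}_{|\cdot|}\Big(\sum_yT(x,y)u(y),\,S_{j+1}\Big)\le\mathbb E_\mu|K_2u|+\lambda r_j\le2\lambda r_j.$$

Put $x$ in $\Omega_{j+1}$ if its summand is at most $2\lambda r_jt(x)/\gamma$ and $T(x,\Omega_j)\ge t(x)/2>0$. These conditions fail on $t$-mass at most $\gamma$ and $2t(\Omega\setminus\Omega_j)$, respectively. Let $g_{j+1}(x)$ be the average of $g_j$ over $\Omega_j$ with weights $T(x,\cdot)$. All the stated properties then hold for $j+1$.

Since $r_k=D^{-1/2}$, every point of $\Omega_k$ is within norm distance $k+1$ of $S_k$. The ball of radius $\Delta D+k+1$ in $S_k$ has a 1-net of size at most $(3(\Delta D+k+1))^{kR}$. Encode each $x\in\Omega_k$ by a net point within distance $k+2$, and give every other point a null code.

Accept when both codes are non-null and the net points are within distance $2k+5$. An accepted pair is within distance $4k+9$. Every neighbor pair inside $\Omega_k$ is accepted, and $t(\Omega_k)\ge3/4$. ∎

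Consider scores $q=\kappa/\lambda+2a$, where $\kappa\in\mathcal K$ and $a$ is a convex combination of acceptance indicators of $b_0$-bit symmetric quantizers. For every admissible symmetric $T,\nu$, some score has $q\bullet(T-\nu)\ge1$: either a kernel achieves this with $a=0$, or the claim applies.

By minimax, one score works for all such $T,\nu$. Replace it by $(q+q^{\mathsf T})/2$, and let $\theta$ be its minimum over neighbors. The far pairs with score above $\theta-1$ have mass less than $\delta$, since otherwise conditioning on them would give a violating $\nu$.

Sign codes and $O(\log(2/\delta))$ quantizers sampled from $a$ estimate the score within $1/3$, except with probability $\delta$. Accept when the estimate is at least $\theta-1/2$. The length is $O((\lambda^{-2}+b_0)\log(2/\delta))=O_{k,\delta}(D^{4/k}\log D)$. ∎

## D Proof of Theorem 3

**Upper bounds.** Let $z$ be a coordinatewise median of $\mu$. For a signed coordinate $f=(i,\sigma)$, write $x_f=\sigma(x_i-z_i)$, so that $\Pr[X_f>0]\le1/2$. Using shared randomness, we will define sets $W(x)$ and $\mathcal L(y)\subseteq\{f:y_f>0\}$ with three properties.

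1. For neighbors $x,y$, we have $W(x)\subseteq\mathcal L(y)$ with probability at least $0.99$.
2. On a set of $x$ of mass at least $1/4$, we have $\Pr[W(x)\ne\emptyset]\ge1-1/e$.
3. On a set of $y$ of mass at least $3/4$, we have $\mathbb E|\mathcal L(y)|\le\ell$, where $\ell\ge1$.

Hash the signed coordinates independently into $\lceil200\ell\rceil$ buckets. The code of $x$ is the bucket of the first element of $W(x)$, or null if that set is empty. Reject when the code is non-null and no element of $\mathcal L(y)$ hashes to that bucket.

Neighbors are rejected with probability at most $0.01$. For any fixed $f$, an independent $Y$ lies in the set of property 3 and has $Y_f\le0$ with probability at least $1/4$. After allowing for hash collisions, independent samples are rejected with probability at least $(1-1/e)/16-1/200>0.03$. Hence $b_{\rm asym}\le\log_2\ell+O(1)$, and the lookup table gives $b_{\rm sym}=O(\ell)$.

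Below, an *upper quartile* of $Z$ is a number $r$ with $\Pr[Z\ge r]\ge1/4$ and $\Pr[Z\le r]\ge3/4$.

For $\ell_\infty$, let $S_j(x)=\{f:x_f>j\}$ for $0\le j\le c$, and let $N_j$ be an upper quartile of $|S_j(X)|$. Then $N_0\le D$, and the spread condition gives $N_j\ge1$. So $N_j\le D^{1/c}N_{j+1}$ for some $j<c$. Sample each signed coordinate with probability $1/N_{j+1}$. Let $W(x)$ and $\mathcal L(y)$ be the sampled parts of $S_{j+1}(x)$ and $S_j(y)$. The three properties hold with $\ell=D^{1/c}$.

For $\ell_p$, let $r$ be an upper quartile of $\|X-z\|_p$; the spread condition gives $r>c$. Put $h=100^{1/p}\le1+6/p$, and draw independent rate-one exponentials $E_i$. Define

$$W(x)=\{f:x_f>rE_i^{1/p}\},\qquad\mathcal L(y)=\{f:y_f>(r-h)E_i^{1/p}\}.$$

Property 1 can fail only if $|x_i-y_i|>hE_i^{1/p}$ for some $i$, which has probability at most $\|x-y\|_p^p/100$. Property 2 follows from $\Pr[W(x)=\emptyset]=\exp(-\|x-z\|_p^p/r^p)$. For $\|y-z\|_p\le r$,

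$$\mathbb E|\mathcal L(y)|\le(1-h/c)^{-p}\le s(1-6/p)^{-p}=O(s).$$

**Lower bound for $\ell_\infty$.** Use Appendix B with $k=c$ and $M=2$. Then $H$ is isometric to $\mathbb R$, the letters are $\pm(j+\frac12)$, and (7) gives the result. If $D<2\cdot5^c$, then $D^{1/c}\le10$ and $b\ge1$ suffices.

**Lower bound for $\ell_p$.** Put

$$\vartheta=1-\frac{2000^{-1/p}}c,\qquad\varepsilon=2\vartheta^p,\qquad v=2^{1/p}c,\qquad k=\Big\lceil p\log_2\frac2{1-\vartheta}\Big\rceil.$$

Since $2000^{-1/p}\ge1-8/p$ and $c\ge2$, we have $2/s\le\varepsilon\le2e^8/s$. Also $k=O(p\log c)$. If $\varepsilon>1/5$, then $s=O(1)$ and $b\ge1$ suffices.

Otherwise take $N=\lceil2\varepsilon^{-k}\rceil$ ladder coordinates with $M=2$, and represent the level-$j$ letters by $\pm v\vartheta^{k-j}$. Since $\ln s\le2p/c$, we have $\log N=O(p^2)$, so we may pad to dimension $D$.

Because $v>c$, a ball of radius $c$ excludes one of $\pm v$ in each coordinate. Its mass is at most $(1-\varepsilon^k/2)^N<1/2$. For the correlated pair,

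$$\mathbb E\|X-Y\|_p^p\le N\varepsilon^kv^p\Big(2(1-\vartheta)^p\sum_{j=1}^k2^{j-k}+2^{p-k}\Big)\le15\,v^p(1-\vartheta)^p=0.015.$$

So $X,Y$ are neighbors except with probability $0.015$. Advantage $1/50$ forces total variation distance at least $0.005$ for some fixing of the randomness. By (6), $b=\Omega(1/(k\varepsilon))=\Omega(s/(p\log c))$. ∎

## E Proof of Theorem 4

Use $D$ ladder coordinates with $M=2$, letters $\pm(j+\frac12)$, and $\varepsilon=(24\ln n/D)^{1/k}\le1/5$.

**(a)** Partners are neighbors by construction. For two independent vectors, each coordinate has probability at least $\varepsilon^k/4$ of being at level $k$ in the first and at level 0, with the opposite sign, in the second. Such a coordinate gives distance $k+1$. None exists with probability at most $e^{-D\varepsilon^k/4}=n^{-6}$. Take a union bound over pairs.

**(b)** The code lists the positions and signs of the first $\lceil3\log_2n\rceil$ level-$k$ coordinates. The expected number of level-$k$ coordinates is $24\ln n$, so a Chernoff bound shows that enough exist except with probability $n^{-3}$. Accept if the raw vector has all the listed signs. The partner always does, and an independent vector does so with probability at most $n^{-3}$. Take a union bound again.

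**(c)** Fix the randomness of the encoder and the builder; the resulting inequality can then be averaged. Let $P$ be the joint law of $\pi$ and the $2n$ codes. Let $Q$ be the law under which they are all independent, with the same marginals. Lemma 2 gives

$$\mathrm{KL}(P\,\|\,Q)=nI(U;V)\le4nk\varepsilon b.$$

Let $Z$ count the recovered partners, and put $\Lambda=n/(eL)$. Under $Q$, the permutation is independent of the graph. Any $j$ specified vertices therefore all recover their partners with probability at most

$$L^j\frac{(n-j)!}{n!}\le\Lambda^{-j}.$$

Summing over the possible sets of successful vertices gives $\mathbb E_Q\Lambda^Z\le2^n$. The variational inequality for relative entropy now yields

$$\mathbb E_P[Z]\log_2\Lambda\le\mathrm{KL}(P\,\|\,Q)+\log_2\mathbb E_Q\Lambda^Z\le4nk\varepsilon b+n.$$

After averaging, the left side is $\rho n\log_2\Lambda$. Rearranging proves the bound. ∎
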